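# DENOISING BOUNDED SIGNALS WITH SUBLINEARLY MANY EXTREMA: WHICH GRAPHS ALLOW IT, AND WHY A CHAIN SUFFICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillation regularization restores a signal on $L$ nodes from data $f$ by solving

$$\tilde g\in\arg\min_g\big\{\|f-g\|_1+\lambda\cdot\#\text{ local extrema of }g\big\}.$$

It was proposed for chains, and its extension to other domains was left open. We determine on which graphs this prior can remove noise at all. Signals take values in $[0,1]$, the noise is Gaussian with fixed variance, and the loss is the mean absolute error.

For an arbitrary sequence of connected graphs, we prove that the error can be driven to zero under every $o(L)$ bound on the number of extrema if and only if two kinds of minors of linear size are absent. The first consists of $o(L)$ hubs joined by connectors, and the second of $o(L)$ braids.

Whenever any method succeeds in this sense, oscillation regularization does. So does a polynomial time method without tuning parameters, which orders the vertices using only the graph and then runs the one-dimensional dynamic program. Image grids fail the criterion, while some triangulations of the sphere satisfy it.

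***Index Terms***— Oscillation, Regularization, Graph Minors, Spanning Trees, Minimax Risk

## 1. INTRODUCTION

A prior is useful for denoising only if noise has difficulty satisfying it. Gu, Zheng and Tomasi [1] proposed the number of local extrema as a prior that does not erode sharp transitions. They solved the resulting problem on a chain of $L$ nodes with $V$ values in $O(VL)$ time, and asked how to choose $\lambda$ and how to extend the computation to higher dimensions. Behind the second question lies a more basic one: on which domains does a small number of extrema make a signal recoverable?

Throughout, $G$ is a connected simple graph on a set $\Omega$ of $L\ge2$ vertices. We observe $f=t+\sigma\xi$, where $t\in[0,1]^\Omega$ is the truth, $\sigma>0$ is fixed, and the entries of $\xi$ are independent standard normal variables. As in [1], the error of an estimate is

$$\varepsilon(g)=\frac1L\|g-t\|_1 .$$

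### 1.1. Literature Review

On chains, estimation with few extrema is well developed [2, 3]. On surfaces, discrete Morse functions can be simplified optimally within a uniform tolerance [4]. The closest statistical result is negative: Hacquard et al. [5] show that functions of bounded total persistence in dimension two or more have infinite fat-shattering dimension at small scales. None of these works says which discrete domains allow recovery.

Reduction to a chain by depth-first search is known for total variation [6]. There every spanning tree works, because deleting edges cannot increase total variation. Deleting edges can create linearly many extrema, so for our prior the choice of tree is a main difficulty. Orderings that are crossed few times by every set in a family go back to Chazelle and Welzl [7].

The closest graph theory is Ding's description of graphs without a fixed $K_{2,n}$ minor by fans and strips [8]. Our ladders are modeled on these, and Section 4.1.1 is a quantitative relative of his Lemma 3.1. Aprile et al. [9] study connected sets with connected complement when a fixed rooted $K_{2,n}$ minor is excluded. Ding [10] characterizes the minor-closed classes with polynomially many cycles. These results fix an excluded minor. We exclude none, and must separate obstructions of size $o(L)$ from those of linear size.

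### 1.2. Two Ways to Hide Noise

Suppose that a signal is high on one connected set and low on another. A vertex adjacent to both can be made high or low without creating an extremum.

Alternatively, suppose that a high path and a low path run side by side and can trade places at many points. Each trade is again invisible to the prior.

If there are linearly many such choices, no method can tell them from noise. We show that these two mechanisms are the only causes of failure.

### 1.3. Our Contributions

First, we characterize the graph sequences on which bounded signals can be denoised under every sublinear bound on their extrema (Theorem 1). We assume nothing about degrees, planarity or excluded minors. The criterion concerns all sublinear bounds together, and does not characterize recovery for one prescribed number of extrema.

Second, we construct in polynomial time one spanning tree that serves all signals at once (Theorem 2). The number of its edges cut by a level set is controlled by the number of extrema and the two obstructions.

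Third, on every such sequence the chain algorithm of [1], run along this tree with $\lambda$ chosen from the data, has vanishing error. It does not minimize the objective on $G$, and the theorem shows that consistency never requires this.

### 1.4. Organization

Section 2 states the results and Section 3 gives the algorithms. Section 4 completes the proofs. Section 5 applies the criterion to examples, and Section 6 concludes.

## 2. THE CHARACTERIZATION

**Definition 1** (Extrema). *A plateau of $g:\Omega\to\mathbb R$ is a maximal connected set on which $g$ is constant. It is an extremum if its outside neighbors all have smaller values or all have larger values. The number of such plateaus is $\mathrm{osc}(g)$.*

A *coloring* paints a set $S\subseteq\Omega$ red and its complement blue. Let $c(S)$ be the number of monochromatic components, so that $c(S)=\mathrm{osc}(1_S)$. Each component of $\{g>\tau\}$ contains a maximum, and each component of its complement contains a minimum. Hence

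$$c(\{g>\tau\})\le \mathrm{osc}(g).\tag{1}$$

For a closed range $\mathcal V\subseteq[0,1]$, oscillation regularization returns a measurable choice of

$$\tilde g\in\arg\min_{g\in\mathcal V^\Omega}\big\{\|f-g\|_1+\lambda\,\mathrm{osc}(g)\big\}.\tag{2}$$

A minimizer exists because small perturbations cannot decrease $\mathrm{osc}$. The minimax risk is

$$R(G,k)=\inf_{\hat g}\ \sup_{t\in[0,1]^\Omega,\ \mathrm{osc}(t)\le k}\mathbb E\,\varepsilon(\hat g).$$

**Definition 2** (Hubs and Braids). *Let $k\ge2$. Consider families of disjoint nonempty connected vertex sets, of which at most $k$ are called hubs and the others connectors, such that every connector is adjacent to at least two hubs. The largest possible number of connectors is $\theta(k)$.*

*A braid of length $m$ has $m$ columns of two vertices, with all four edges between consecutive columns. The largest total length of at most $k$ vertex-disjoint braid minors of $G$ is $\beta(k)$.*

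Put $\mu(k)=k+\theta(k)+\beta(k)$, and let $\mu^{(i)}$ be its $i$-fold iterate. For every positive integer $j$,

$$\mu(jk)\le 9j^2\mu(k).\tag{3}$$

Indeed, $\beta(jk)\le j\beta(k)$. Also, $jk$ hubs can be divided into at most $3j$ groups of size at most $k/2$, and each connector is a connector for the union of some two groups.

For an ordering $v_1,\dots,v_L$ of $\Omega$, write $\mathrm{TV}(t)=\sum_{l<L}|t[v_{l+1}]-t[v_l]|$.

**Theorem 1.** *Fix $\sigma>0$ and a sequence of connected graphs with $L\to\infty$. Let $k$ range over integer sequences with $2\le k=o(L)$. Limits involving $t$ are uniform over $t\in[0,1]^\Omega$ with $\mathrm{osc}(t)\le k$. The following are equivalent.*

*(a) For every $k$, $R(G,k)\to0$.*

*(b) For every $k$, and every $\lambda\to\infty$ with $\lambda k=o(L)$, the estimate (2) with $\mathcal V=[0,1]$ satisfies $\mathbb E\,\varepsilon(\tilde g)\to0$.*

*(c) For every $k$, $\theta(k)+\beta(k)=o(L)$.*

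*(d) The graphs have vertex orderings, independent of $k$ and $t$, such that $\mathrm{TV}(t)=o(L)$ for every $k$.*

*(e) For every $k$, the polynomial time denoiser of Section 3.2, which is given neither $k$ nor $\sigma$, has expected error tending to $0$.*

The main step is the following statement about a single graph.

**Theorem 2.** *There is an absolute constant $C$ such that every connected graph has a spanning tree $T$, computable in polynomial time, with the following property. For all $k\ge2$, every coloring with at most $k$ components has at most $C\mu^{(7)}(k)$ bichromatic edges in $T$.*

The number of iterations is fixed, and no factor depends on $L$. Thus, if $\mu$ maps sublinear sequences to sublinear sequences, so does the bound.

## 3. THE ALGORITHMS

### 3.1. The Spanning Tree

The two rows of a $2\times n$ grid can have opposite colors, so a good tree must avoid almost all edges between them. We construct a tree that does this for all such configurations simultaneously.

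#### 3.1.1. Ladders

Given sequences $p_1,\dots,p_a$ and $q_1,\dots,q_b$, two edges $p_iq_j$ and $p_{i'}q_{j'}$ *cross* if $(i-i')(j-j')<0$.

**Definition 3** (Ladder). *A ladder consists of two disjoint nonempty sequences of distinct vertices $p_1,\dots,p_a$ and $q_1,\dots,q_b$, the rails, and a set of edges of $G$ between them, the rungs. Its corners are $p_1,p_a,q_1,q_b$. A bead is a component of $G$ minus the rails whose neighborhood is one rail vertex or two consecutive vertices of one rail. We require:*

*(L1) Every rail vertex lies on a rung, and no two rungs cross.*

*(L2) Consecutive vertices of a rail are joined by an edge or through a bead.*

*(L3) Every edge at a non-corner rail vertex is a rung, leads to a consecutive vertex of the same rail, or enters a bead.*

The *skeleton* consists of the rails, regarded as paths, and the rungs. By (L1) the rungs are linearly ordered from $p_1q_1$ to $p_aq_b$. Two consecutive rungs bound a triangle or a quadrilateral, called a *cell*. If there are at least two rungs, the skeleton is 2-connected and outerplanar, and its induced cycles are exactly the cells.

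#### 3.1.2. The Construction

We treat each block of $G$ separately and put every cut edge in $T$. By Tutte's theorem [11], a 2-connected graph has a tree-decomposition in which adjacent bags share exactly two vertices and every torso is a cycle or is 3-connected. Here the *torso* is the graph induced on a bag, with an edge added for each shared pair. The decomposition is computable in polynomial time [12].

Root the decomposition. The *home* of an edge is the highest bag that contains both of its ends. A *short hole* is an induced cycle of length 3 or 4 in a torso. An edge is *heavy* if it lies on at least two short holes in the torso of its home, and *light* otherwise.

Scan the edges in order of decreasing depth of their homes, taking light edges before heavy edges at each depth. Add an edge to $T$ whenever it creates no cycle.

**Lemma 1.** *$T$ contains at most 100 rungs of any ladder.*

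*Proof.* If a ladder has at least two rungs, its rails lie on a cycle and hence in one block. It is a ladder of that block, because a path between two vertices of a block stays in the block. So assume that $G$ is 2-connected.

Each component of $G$ minus a bag has a shared pair as its neighborhood. Conversely, each shared pair is the neighborhood of such a component on the side of the adjacent bag. This gives two facts.

(T1) Two vertices of a bag are adjacent in its torso exactly when $G$ joins them by a path with no inner vertex in the bag.

(T2) A pair shared with a child of a bag is already connected in $T$ when the first edge with that bag as its home is scanned.

*Step 1: if $uv\in T$, then $G-\{u,v\}$ is connected.* The home of $uv$ does not share $\{u,v\}$ with its parent, by definition, or with a child, by (T2). So every component outside this bag has a neighbor in the bag other than $u$ and $v$. The torso remains connected when two adjacent vertices are deleted. Now apply (T1).

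*Step 2: four subladders.* Let $e\in T$ be a rung other than the first and the last. Its ends divide the other rail vertices into nonempty left and right parts. By Step 1, some path joins these parts and has no inner vertex on the rails. By (L1) and (L3), it runs from a corner $x\in\{p_1,q_1\}$ to a corner $y\in\{p_a,q_b\}$.

The rungs avoiding both $x$ and $y$ are consecutive and include $e$. They form a ladder $\Lambda$, whose set of rail vertices we call $K$. There are at most four choices of $(x,y)$, so it suffices to show that $T$ has at most 21 rungs of $\Lambda$. We may assume $|K|\ge4$.

The component $W$ of $G-K$ containing $x$ also contains $y$, and is adjacent to all corners of $\Lambda$. For example, let $x=p_1$. The rung preceding $\Lambda$ is some $p_1q_j$, and the first rung of $\Lambda$ is $p_2q_j$ or $p_2q_{j+1}$. In both cases (L2) gives the required adjacencies. The other cases are symmetric. From now on, rails, corners and beads refer to $\Lambda$.

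*Step 3: $K$ lies in a 3-connected torso.* Delete any two vertices of $G$. Each destroys at most one skeleton vertex or, if it lies in a bead, one rail edge. If at most one element is destroyed, the skeleton stays connected. Otherwise $W$ is intact. Each non-corner has three paths to corners that share only their starting point: two along its own rail, and one through a rung and the other rail. At least one survives. In both cases the remaining vertices of $K$ stay in one component.

Thus no shared pair separates $K$. Orient each edge of the decomposition toward the side containing $K$. A sink is a bag $B\supseteq K$.

The torso of $B$ is not a cycle, since two vertices of $K$ would then separate two others. So it is 3-connected, and by (T1) $B$ contains no bead vertex. By (T1), (L2) and (L3), the torso contains the skeleton, and a non-corner has no other neighbor in the torso.

*Step 4: counting.* A cell is a short hole unless it has a diagonal joining two corners. Such a cell contains the first or the last edge of the first rail. Hence all but at most six rungs lie on two short holes.

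Consider a rail edge $p_ip_{i+1}$ with $3\le i\le a-3$. A short hole through it is either its unique cell or a quadrilateral whose opposite edge lies outside the skeleton. That edge joins two corners, so it is $q_1q_b$, and $p_iq_1$ and $p_{i+1}q_b$ are rungs. By (L1) this happens for at most two values of $i$. Thus each rail has at most six edges that lie on more than one short hole.

Remove these rail edges, and also the pair that $B$ shares with its parent if it is a rail edge. The rails fall into at most 15 paths. Each remaining rail edge is shared with a child or is a light edge with home $B$. So the vertices of each path are connected in $T$ before any heavy edge with home $B$ is scanned, and at most 14 heavy rungs with home $B$ are accepted.

At most seven rungs remain: the six above and the pair shared with the parent. This gives 21 rungs of $\Lambda$, and at most $4\cdot21+2$ of the original ladder. ∎

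### 3.2. The Denoiser

1. Compute $T$ and list its vertices $v_1,\dots,v_L$ in depth-first preorder.
2. For $j=1,\dots,\lceil\ln L\rceil$, solve (2) on the chain $v_1,v_3,v_5,\dots$ with $\mathcal V=\{0,1/j,\dots,1\}$ and $\lambda=j$. Copy each fitted value to the next even position.
3. Return the candidate with the smallest $\ell_1$ distance to $f$ on the even positions.

The count in [1] ignores the ends of the chain. It is smaller than ours by 2 for nonconstant signals and by 1 for constants. So (2) is solved by comparing the output of their dynamic program with the best constant. Steps 2 and 3 take $O(L\log^2L)$ operations.

## 4. THE PROOFS

### 4.1. Proof of Theorem 2

Fix a coloring with at most $k$ components in which both colors occur. Call its bichromatic edges *links*, and put $k_i=\mu^{(i)}(k)$. By (3), $n=O(k_i)$ implies $\mu(n)=O(k_{i+1})$. All constants in this subsection are absolute.

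We will cover the links by $O(k_7)$ ladders, except for links inside a set of $O(k_7)$ vertices. We use two published results.

* A connected graph with at least two vertices, of which $n$ have degree other than 2, has a spanning tree with at least $n/4$ leaves [13].
* Consider a finite family of sets, each a union of two closed intervals of a line. If at most $m$ of them are pairwise disjoint, then some $3m$ points meet them all [14].

#### 4.1.1. Strands

A *boundary vertex* is an end of a link. A *pocket* is a component of $G$ minus the boundary vertices. A pocket and its neighbors all have the same color.

Contract each pocket into one of its neighbors. This gives a simple minor $G'$ on the boundary vertices, with the same links and the same number of monochromatic components. Hubs, connectors and braids in $G'$ lift to $G$. Let $M$ be the spanning subgraph of $G'$ formed by its monochromatic edges.

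Mark all vertices whose degree in $M$ is not 2, and one vertex of every component of $M$. To count the marks, take the spanning tree from [13] in each red component with at least three vertices. Its non-leaves form a hub, and so does each blue component. Every leaf has a link and is therefore a connector. Doing the same for blue shows that there are at most $8\theta(k)+3k$ marks.

The unmarked vertices form paths of $M$ attached at both ends to marked vertices. Regard these paths, together with the edges of $M$ between marked vertices, as the edges of a multigraph, and choose a spanning forest. Each red path outside the forest is a connector between the retained part of its component and a blue component. The same holds for blue. Hence there are $O(k_1)$ paths.

Call an unmarked vertex $v$ *loose* if some pocket contracted into $v$ is adjacent in $G$ to both $M$-neighbors of $v$. Choose at least half of the red loose vertices, pairwise nonadjacent in $M$. Each can be bypassed through its pocket, so the red components still provide one hub each without these vertices. The chosen vertices are then connectors in $G$. Thus there are at most $4\theta(k)$ loose vertices in all. Mark them as well.

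The marked vertices, taken singly, and the remaining paths are called *strands*. They partition the vertices of $G'$, and their number is $s=O(k_1)$.

A pocket contracted into an unmarked vertex is adjacent only to that vertex and to at most one of its $M$-neighbors. This gives the following property, which persists when strands are cut into shorter strands.

(P) Consecutive vertices of a strand are joined by an edge of $G$ or by a pocket with no other neighbor. Every monochromatic edge of $G$ at an inner vertex $v$ of a strand leads to a consecutive vertex, or to a pocket adjacent only to $v$ and at most one consecutive vertex.

#### 4.1.2. Junctions

A *junction* is a pair $(I,J)$, where $I$ is a subpath of a red strand and $J$ is a subpath of a blue strand, such that for each of the two relative orientations some two links between $I$ and $J$ cross. The four ends of $I$ and $J$ are its *terminals*.

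**Lemma 2.** *Any family of vertex-disjoint junctions has $O(k_5)$ members.*

*Proof.* Form a multigraph $H$ whose nodes are the junctions in the family. Join two nodes by a red edge if their red parts are consecutive along a strand. The *track* of this edge is the subpath of the strand between the facing terminals. Define blue edges in the same way. The edges of each color form disjoint paths that cover the nodes, with at most $s$ paths in total. Initially all these paths are *active*.

*Exchanges.* Let $e$ be an edge of an active red path $P$, and let $e'$ be an edge of an active blue path $Q$. Suppose that

* $e$ and $e'$ do not have the same pair of ends,
* $e$ joins the two components of $Q-e'$, and
* $e'$ joins the two components of $P-e$.

Then swap their colors, as in the symmetric exchange of matroid bases [15]. *Freeze* their ends by deleting them from $P$ and $Q$. The remaining subpaths stay active. Repeat until no exchange is possible, and let $r$ be the number of exchanges.

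An exchange replaces each of $P$ and $Q$ by a tree on the same nodes. Therefore each color still forms a spanning forest of $H$, with at most $s$ trees in total. Each node takes part in at most one exchange.

We now realize these forests in $G'$. Give every track, including its terminals, the final color of its edge. A terminal without a track keeps its color. Each junction can be colored so that both of its color classes are connected:

* If no terminal has changed, keep $I$ and $J$.
* If one has changed, three terminals have the same color and a fourth, $x$, has the other. Give all of $(I\cup J)-x$ the majority color. This set is connected, because one of two crossing links avoids $x$.
* If two have changed, the red terminals are one end of $I$ and one end of $J$. Orient both paths away from these ends. By the definition of a junction, there are two disjoint links that appear in the same order on both paths. Cut both paths between these links.

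The trees thus become at most $s$ disjoint connected sets in $G'$.

In each exchange, some end of $e$ is not an end of $e'$. At that junction the red class is a single terminal $x$, so the node has red degree at most one. Of these $r$ nodes, all but at most $2s$ are leaves of red trees with at least three nodes. Remove the terminals $x$ of these leaves. The red sets stay connected, and each removed $x$ is adjacent to a red set and a blue set. Hence

$$r\le\theta(s)+2s=O(k_2).$$

*Braids.* Return to the original coloring of $G'$. There are at most $s+8r=O(k_2)$ active paths. Their edges never changed color, so they correspond to disjoint subpaths of strands.

*Refine* this system by cutting every edge whose ends do not lie on a common path of the other color. The track of a cut red edge, together with the red parts of its two junctions, is a connected set adjacent to two blue paths. At least half of these sets can be chosen disjoint. The same holds for blue, so refinement turns $n$ paths into at most $n+4\theta(n)$. Refine twice, obtaining $O(k_4)$ paths.

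Let $e=uv$ be a red edge that survives both rounds, and let $P$ be its active path. Its ends lie on one once-refined blue path $Q'$. Every edge of $Q'$ survived the first round, so all nodes of $Q'$ lie on $P$. Walking along $Q'$ from $u$ to $v$, we meet an edge $e'$ that joins the two components of $P-e$. Since no exchange is possible, $e'$ has ends $u$ and $v$.

Consequently, the $h$ junctions of a twice-refined red path are also consecutive, in the same order, along a blue strand. Orient the two strands accordingly. In each junction choose two crossing links, and cut both strands between them. Contracting the pieces gives a braid of length $h+1$.

Different twice-refined red paths give disjoint braids. The number of unfrozen junctions is therefore at most $\beta(O(k_4))=O(k_5)$, and at most $4r$ junctions are frozen. ∎

#### 4.1.3. Covering the Links

Lay the strands end to end on a line, so that each junction is a union of two intervals. By Lemma 2 and [14], some $O(k_5)$ vertices meet every junction. Make each of them a strand of its own. We obtain a system $\mathcal S_0$ of $O(k_5)$ strands with no junction. Thus any red strand and blue strand can be oriented so that the links between them do not cross.

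Now cut each edge of a strand unless all links at its two ends lead to one and the same strand. Every vertex has a link, so a cut edge is adjacent to two strands of the other color. As before, $n$ strands become at most $n+4\theta(n)$. Applying this operation twice gives systems $\mathcal S_1$ and $\mathcal S_2$, with $|\mathcal S_2|=O(k_7)$.

Let $P_2\in\mathcal S_2$ have at least two vertices, and let $P_0\in\mathcal S_0$ contain it. All links at $P_2$ lead to one strand $Q_1\in\mathcal S_1$. Let $Q$ be the smallest subpath of $Q_1$ containing their ends.

If $Q$ has an inner vertex, then $Q_1$ has an edge. All links at $Q_1$ then lead to one strand of $\mathcal S_0$, which must be $P_0$. Both ends of $Q$ have links to $P_2$, and the links between $P_0$ and $Q_1$ do not cross. Hence every link at an inner vertex of $Q$ also ends in $P_2$.

Together with (P), this shows that $P_2$ and $Q$ are the rails of a ladder whose rungs are all the links at $P_2$. By Lemma 1, at most 100 of them belong to $T$.

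Every link not covered in this way joins two one-vertex strands of $\mathcal S_2$. The tree $T$ has fewer than $|\mathcal S_2|$ such edges. In total it has at most $101|\mathcal S_2|=O(k_7)$ links. ∎

### 4.2. Two Risk Bounds

The lower bound uses Assouad's hypercube method [16].

**Lemma 3.** *Let $\rho(m)=\frac{m}{8L}\min\{1,\sigma\sqrt{m/(2L)}\}$. Then*

$$R(G,k)\ge\rho(\theta(k)/2),\qquad R(G,2k)\ge\rho(\beta(k)).$$

*Proof.* Since $G$ is connected, any nonempty family of disjoint connected sets can be grown into a partition of $\Omega$ into connected sets.

Color the hubs at random. For some outcome, $m\ge\theta(k)/2$ connectors are adjacent to both colors. Grow the hubs and these connectors into a partition, and let $D_1,\dots,D_m$ be the grown connectors. Each $D_i$ can be given either color, and there are always at most $k$ components.

For braids, grow the branch sets into a partition. Let $D_1,\dots,D_m$, with $m=\beta(k)$, be the unions of the two branch sets in each column. Each column can be colored red and blue in either order, and there are always at most $2k$ components.

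In both cases, make the $m$ choices independently and uniformly. Let $t$ equal $h=\min\{1,\sigma\sqrt{m/(2L)}\}$ on red and $0$ on blue. At least $m/2$ of the sets $D_i$ have size at most $2L/m$. On such a set the two possible signals are at Euclidean distance at most $\sigma$, so the minimum of their two data densities has integral greater than $1/2$.

Data outside $D_i$ are independent of this choice. Hence every estimator has expected absolute error at least $h/4$ at each vertex of $D_i$. Summing gives $\mathbb E\,\varepsilon\ge hm/(8L)$. ∎

The upper bound decomposes the $\ell_1$ term over level sets, as is done for total variation in [17]. Put

$$\psi(x)=\mathbb E|\sigma\xi_1-x|-\mathbb E|\sigma\xi_1|,\qquad Z(\gamma)=\sum_{S\subseteq\Omega}e^{-\gamma c(S)} .$$

We have $\psi(0)=\psi'(0)=0$, and $\psi''$ is twice the noise density. Thus $\kappa x^2\le\psi(x)\le|x|$ on $[-1,1]$, where $\kappa>0$ depends only on $\sigma$.

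**Lemma 4.** *For every fixed $t'\in\mathcal V^\Omega$ and every $\eta>0$, the estimate (2) satisfies*

$$\kappa\,\big(\mathbb E\,\varepsilon(\tilde g)\big)^2\le\varepsilon(t')+\frac{\lambda\,\mathrm{osc}(t')}L+\eta+\frac{\ln Z(2\eta\lambda)}{2\eta L}.$$

*Proof.* Let $\Psi(g)=\sum_v\psi(g[v]-t[v])$. Let $\zeta_v(\tau)$ be $\mathrm{sign}(\tau-f[v])$ minus its mean, and put

$$X_\tau(S)=\sum_v\big(1_{\{t'>\tau\}}[v]-1_S[v]\big)\zeta_v(\tau).$$

Integrating the derivative of $\tau\mapsto|f[v]-\tau|$ gives, for every $g\in[0,1]^\Omega$,

$$\|f-g\|_1-\|f-t'\|_1=\Psi(g)-\Psi(t')-\int_0^1X_\tau(\{g>\tau\})\,d\tau .$$

The optimality of $\tilde g$ and (1) now yield

$$\Psi(\tilde g)\le\Psi(t')+\lambda\,\mathrm{osc}(t')+\int_0^1\max_S\{X_\tau(S)-\lambda c(S)\}\,d\tau .$$

Hoeffding's lemma gives $\mathbb E\,e^{2\eta X_\tau(S)}\le e^{2\eta^2L}$. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we get

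$$\mathbb E\max_S\{X_\tau(S)-\lambda c(S)\}\le\eta L+\frac{\ln Z(2\eta\lambda)}{2\eta}.$$

Finally, $\Psi(\tilde g)\ge\kappa L\,\varepsilon(\tilde g)^2$ and $\Psi(t')\le L\,\varepsilon(t')$. ∎

### 4.3. Proof of Theorem 1

**(a) ⇒ (c).** Apply Lemma 3, noting that $2k=o(L)$.

**(c) ⇒ (d).** Applying (c) seven times gives $\mu^{(7)}(k)=o(L)$. Use the ordering of Section 3.2. A depth-first traversal uses each edge of $T$ twice, as in [6]. By (1) and Theorem 2,

$$\mathrm{TV}(t)\le2\sum_{uv\in T}|t[u]-t[v]|=2\int_0^1\#\big\{\text{edges of }T\text{ cut by }\{t>\tau\}\big\}\,d\tau\le2C\mu^{(7)}(k).\tag{4}$$

**(d) ⇒ (b).** We first show that $\ln Z(\gamma)\le o(L)$ whenever $\gamma\to\infty$. The sets with $c(S)>L/\gamma$ contribute at most $2^Le^{-L}\le1$ to $Z(\gamma)$. By (d), the indicator of every other set changes value $o(L)$ times along the ordering. There are only $e^{o(L)}$ such sets.

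Now use Lemma 4 with $t'=t$ and a fixed $\eta$. It gives $\limsup\kappa(\mathbb E\,\varepsilon(\tilde g))^2\le\eta$, and $\eta$ is arbitrary.

**(b) ⇒ (a).** Take $\lambda=\sqrt{L/k}$.

**(c) ⇒ (e).** By (4), $\mathrm{TV}(t)\le A$ for some $1\le A=o(L)$. The same bound holds on the chain of odd positions. Choose $j\to\infty$ with $j\le\lceil\ln L\rceil$ and $j^2A=o(L)$.

On the odd chain, round $t$ to $t'=\lfloor jt+U\rfloor/j$, with $U$ uniform on $[0,1)$. The expected number of jumps is at most $jA$. So for some value of $U$ we have $\mathrm{osc}(t')\le1+jA$ and $\|t'-t\|_\infty\le1/j$.

On a chain of $n$ nodes, $Z(\gamma)\le2(1+e^{-\gamma})^n$. Lemma 4 therefore shows that candidate $j$ has expected total error $o(L)$ on the odd positions. Copying adds at most $A$, so its expected total error on the even positions is also $o(L)$.

Condition on the data at odd positions. For each candidate $g$, the sum of $|f-g|-|f-t|$ over the even positions has independent terms in $[-1,1]$ and mean $\sum_{\rm even}\psi(g-t)$. Its standard deviation is at most $\sqrt L$. The expected largest deviation among the candidates is thus at most $\lceil\ln L\rceil\sqrt L=o(L)$.

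It follows that the selected candidate $\hat g$ has $\mathbb E\sum_{\rm even}\psi(\hat g-t)=o(L)$. Since $\psi(x)\ge\kappa x^2$, its expected total error on the even positions is $o(L)$. Its total error on the odd positions is larger by at most $A+1$.

**(e) ⇒ (a).** This is immediate. ∎

## 5. EXAMPLES

**Images and volumes fail.** Take an $h\times w$ grid with $h,w\ge3$. One hub is the first column together with rows $1,5,9,\dots$ without their last cells. The other is the last column together with rows $3,7,11,\dots$ without their first cells. The cells between the teeth of these combs are connectors, so

$$\theta(2)\ge(w-2)\lfloor(h-1)/2\rfloor\ge L/12.$$

By Lemma 3 the risk stays bounded away from zero even with two extrema. Adding edges cannot decrease $\theta$. The same therefore holds for 8-neighbor grids, and for boxes of higher dimension with all sides at least 3, which contain a spanning planar grid. The $2\times w$ grid with diagonals fails because it contains a spanning braid.

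**Outerplanar graphs succeed.** In any graph, $\theta(k)\le(k-1)\theta(2)$. To see this, view each connector as an edge between two hubs and take a spanning forest. Each fundamental cut has at most $\theta(2)$ connectors, and these cuts cover them all.

An outerplanar graph has no $K_{2,3}$ minor. So $\theta(2)\le2$ and its braids have length at most 2, which gives $\mu(k)\le5k$. This case includes trees and the $2\times w$ grid without diagonals.

**The largest single minor does not decide.** Join copies of $K_{2,w}$ in a row by cut edges, with $w\to\infty$ arbitrarily slowly. Every block has at most $w+2$ vertices, yet (c) fails for $k=2L/(w+2)$. In contrast, a clique of any size $o(L)$ with one pendant path satisfies (d).

**Some triangulated spheres succeed.** We use a substitution familiar from the study of longest paths in polyhedra [18]. Let $F$ be Tutte's non-Hamiltonian 3-connected cubic planar graph on 46 vertices [19], with one vertex deleted. Start from $H_0=K_4$, and obtain $H_j$ by replacing each vertex of $H_{j-1}$ with a copy of $F$. The graph $H_j$ has $n_j=4\cdot45^j$ vertices. Its dual triangulates the sphere with $L=n_j/2+2$ vertices.

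In a coloring of this triangulation with at most $k$ components, the bichromatic edges are dual to fewer than $k$ disjoint cycles of $H_j$. Let $\ell_j$ be the largest total length of such a family. A cycle that leaves a copy of $F$ covers at most 44 of its vertices, so $\ell_j\le44\ell_{j-1}+45k$. For every $i\le j$ this gives

$$\ell_j\le(44/45)^in_j+45^{i+1}k.$$

Hence $k=o(L)$ implies $\ell_j=o(L)$, and the calculation in (4) gives (d) for any spanning tree. The topological dimension of a mesh therefore does not determine whether the prior works on it.

## 6. CONCLUSIONS

For bounded signals in Gaussian noise, hubs with connectors and braids are the only obstacles to denoising under all sublinear bounds on the number of extrema. Where they are absent, the domain can be unrolled into a chain in polynomial time, and the one-dimensional algorithm suffices. Where they are present, as on image grids, further assumptions on the signal are necessary. It remains open to give an equally explicit criterion for one fixed number of extrema, and to determine the exact rate on an arbitrary graph.

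## 7. REFERENCES

[1] S. Gu, Y. Zheng, and C. Tomasi, "Oscillation regularization," in *ICASSP*, 2012.

[2] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, pp. 1–65, 2001.

[3] S. Chatterjee and J. Lafferty, "Adaptive risk bounds in unimodal regression," *Bernoulli*, vol. 25, 2019.

[4] U. Bauer, C. Lange, and M. Wardetzky, "Optimal topological simplification of discrete functions on surfaces," *Discrete Comput. Geom.*, vol. 47, pp. 347–377, 2012.

[5] O. Hacquard, K. Balasubramanian, G. Blanchard, C. Levrard, and W. Polonik, "Topologically penalized regression on manifolds," *JMLR*, vol. 23, 2022.

[6] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," *JMLR*, vol. 18, 2018.

[7] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

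[8] G. Ding, "Graphs without large $K_{2,n}$-minors," arXiv:1702.01355, 2017.

[9] M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, and Y. Yuditsky, "Integer programs with nearly totally unimodular matrices: the cographic case," in *SODA*, 2025.

[10] G. Ding, "Bounding the number of circuits of a graph," *Combinatorica*, vol. 16, pp. 331–341, 1996.

[11] W. T. Tutte, *Connectivity in Graphs*, University of Toronto Press, 1966.

[12] J. E. Hopcroft and R. E. Tarjan, "Dividing a graph into triconnected components," *SIAM J. Comput.*, vol. 2, 1973.

[13] A. V. Bankevich and D. V. Karpov, "Bounds of the number of leaves of spanning trees," *J. Math. Sci.*, vol. 184, 2012.

[14] T. Kaiser, "Transversals of $d$-intervals," *Discrete Comput. Geom.*, vol. 18, 1997.

[15] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, vol. 1, 1969.

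[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] T. F. Chan and S. Esedoḡlu, "Aspects of total variation regularized $L^1$ function approximation," *SIAM J. Appl. Math.*, vol. 65, 2005.

[18] B. Grünbaum and T. S. Motzkin, "Longest simple paths in polyhedral graphs," *J. London Math. Soc.*, vol. 37, 1962.

[19] W. T. Tutte, "On Hamiltonian circuits," *J. London Math. Soc.*, vol. 21, 1946.
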